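# Log-concavity and the longest edge in random assignment, traveling salesman and other flag-transitive problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a sum of independent uniform or exponential edge costs over $N$ feasible solutions, each with $\ell$ edges. We assume that the symmetries of the problem act transitively on pairs (solution, edge of that solution). Under this assumption alone, the optimal value has a log-concave density, its mean is within a factor $e$ of $\ell N^{-1/\ell}$, and its relative variance is at most $8/\ell$. As $\ell\to\infty$, the longest edge of the optimal solution is sharply concentrated, and with high probability it is at most $(1+o(1))\ln\ell$ times the average edge. For both the optimal assignment and the optimal asymmetric traveling salesman tour, we show that $n$ times the longest edge, less $\ln n+\ln\ln n$, converges to the Gumbel law. For axial assignments in each fixed dimension $d\ge3$, we determine the orders of the longest edge and of the gap to the second best solution.

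## 1 Introduction

A *random minimization problem* consists of a finite set $U$ of edges, a family $\mathcal F$ of $N$ distinct $\ell$-element subsets of $U$ called solutions, and independent costs $C(a)$, $a\in U$. In this paper the costs are either all uniform on $[0,1]$ or all exponential with mean 1. Write $C(S)=\sum_{a\in S}C(a)$. With probability 1 a unique solution $M^*$ has minimum cost. Let $Z=C(M^*)$, and let $C_{\max}$ be the largest cost of an edge of $M^*$.

In the Assignment Problem (AP), $U=[n]^2$ and the solutions are the $n!$ permutations. In the Asymmetric Traveling Salesman Problem (ATSP) they are the $(n-1)!$ cyclic permutations. For uniform costs, Karp [12] showed that the two optimal values differ by $o(1)$ in expectation. Frieze and Sorkin [8] reduced the difference to $O(\ln^2n/n)$ whp, that is, with probability tending to 1. Their starting point was that the optimal assignment has no long edge: for some constant $c$, whp

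$$(1-o(1))\frac{\ln n}{n}\le C_{\max}\le c\,\frac{\ln n}{n}.\tag{1}$$

For the optimal tour their results give $C_{\max}=O(\ln^2n/n)$. These proofs modify a solution along short alternating paths, a device that many other problems lack.

We show that results of this kind follow from symmetry and convexity. Call $\mathcal F$ *flag-transitive* if, whenever $a\in M\in\mathcal F$ and $a'\in M'\in\mathcal F$, some permutation of $U$ preserves $\mathcal F$ and takes $M$ to $M'$ and $a$ to $a'$. Examples are the AP, the ATSP, the undirected TSP, $k$-edge matchings in $K_{m,n}$, and axial multi-dimensional assignment. So is the problem of finding the cheapest copy of any edge-transitive graph or hypergraph in a complete one.

Our first theorem says that counting the solutions of such a problem determines its value up to an absolute constant.

**Theorem 1** *If $\mathcal F$ is flag-transitive, then $Z$ has a log-concave density, and*

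$$e^{-1}\,\ell N^{-1/\ell}\le \mathbf E Z\le e\,\ell N^{-1/\ell},\qquad \operatorname{Var}Z\le \frac{8(\mathbf EZ)^2}{\ell}.$$

Families of disjoint solutions show that $e^{-1}$ cannot be increased. The family of all $\ell$-subsets of a much larger set shows that $e$ cannot be reduced below $e/2$.

The closest earlier result is due to Frankston, Kahn, Narayanan and Park [7]. They proved $\mathbf EZ=O(\ell/\kappa)$ whenever $\mathcal F$ is *$\kappa$-spread*, meaning that every set $S$ lies in at most $\kappa^{-|S|}N$ solutions. Their theorem needs no symmetry and already gives the order of $\mathbf EZ$ in the standard examples. Theorem 1 needs no information about subsets; in fact it implies that flag-transitive families are spread (Corollary 10).

Concentration of $Z$ was studied by Talagrand [21] for the AP, and by Larsson Danielsson [15] for problems whose solutions can be patched. For the AP there is now a central limit theorem [17]. Wästlund [23] observed that the density of $Z$ for the $3\times3$ exponential AP appears to be log-concave, and left open whether this holds more generally. Theorem 1 shows that it does.

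The second theorem extends the upper bound in (1) to every flag-transitive problem. Let $\mu=\mathbf EZ/\ell$.

**Theorem 2** *If $\mathcal F$ is flag-transitive, then for all $t\ge0$,*

$$\Pr\big(C_{\max}>\mu(\ln\ell+1+t)\big)\le e^{-t}.$$

*Moreover, there is a number $\tau=\tau(\mathcal F)$ such that $C_{\max}/\tau\to1$ in probability along any sequence of such families with $\ell\to\infty$.*

Threshold theorems [7, 18, 19] show that *some* solution has only short edges. Theorem 2 shows that the *optimal* solution has this property. For perfect matchings of a complete $r$-uniform hypergraph, Theorems 1 and 2 contain the Johansson–Kahn–Vu bound $O(\ln n/n^{r-1})$ for Shamir's problem [11]. That deduction uses only Lemmas 6–8 below.

Next we compare a problem with a relaxation. Primes denote quantities belonging to $\mathcal F'$.

**Theorem 3** *Let $\mathcal F'\subseteq\mathcal F$ both be flag-transitive, and let $K=N/N'$. Then*

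$$0\le \mathbf EZ'-\mathbf EZ\le4\sqrt{\frac{\ln K}{\ell}}\;\mathbf EZ'.$$

*If $\ell\to\infty$ and $\ln K\le\ell^{o(1)}$, then also $C'_{\max}/C_{\max}\to1$ in probability.*

Thus Karp's theorem follows, without patching, from the fact that a fraction $1/n$ of permutations are cyclic. For the ATSP the error term is weaker than that of [8]. But the same comparison reveals the fine structure of the optimal tour, and gives the following sharp form of (1).

**Theorem 4** *For the AP, and also for the ATSP, for every fixed real $x$,*

$$\Pr\big(nC_{\max}\le\ln n+\ln\ln n+x\big)\to\exp(-e^{-x}).$$

So in two dimensions the longest edge is, to first order, the largest row minimum. This fails in higher dimensions. In the axial $d$-dimensional AP, $U=[n]^d$ and a solution has exactly one cell in each of the $dn$ axis-parallel hyperplanes. The largest hyperplane minimum is asymptotic to $\ln n/n^{d-1}$. Let $\Delta_2$ be the difference in cost between the best and second best solutions.

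**Theorem 5** *For each fixed $d\ge3$ there is a constant $c_d>e^{d-3}$ such that, in the axial $d$-dimensional AP, whp*

$$c_d\,\frac{\ln n}{n^{d-1}}\le C_{\max}\le(e^d+o(1))\frac{\ln n}{n^{d-1}}.$$

*Also, for each fixed $s>0$,*

$$e^{-s/c_d}-o(1)\le\Pr\big(n^{d-1}\Delta_2\ge s\big)\le \exp(1-se^{-d})+o(1).$$

The gap is therefore of the same order as a typical edge of the optimum. This agrees with the frozen phase predicted by Martin, Mézard and Rivoire [16].

All five proofs condition on the identity of $M^*$. Conditioning on an optimal *basis* is a standard tool for random linear programs [5, 8], and Mordant [17] uses dual variables to describe the region where a given assignment is optimal. We use only that such a region is convex and monotone, which remains true for NP-hard problems. The inequalities we apply to it come from convex geometry and are credited where they appear.

## 2 Conditioning on the optimal solution

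We repeatedly use Prékopa's theorem [20]: integrating a log-concave function over some of its variables gives a log-concave function of the others.

Call $G:[0,\infty)^\ell\to[0,1]$ *admissible* if it is log-concave, is nonincreasing in each coordinate, and satisfies $G(0)=1$ and $0<\int G<\infty$. Let $f$ be the density of one cost, so that $f$ is log-concave and nonincreasing on $[0,\infty)$ with $f(0)=1$. For $M\in\mathcal F$ and $x\in[0,\infty)^M$, define

$$G_M(x)=\prod_{a\in M}f(x_a)\cdot\Pr\big(C(M)\le C(M')\ \ \forall M'\in\mathcal F\ \big|\ C(a)=x_a\ \ \forall a\in M\big).$$

Then $\int G_M=\Pr(M^*=M)$. Given $M^*=M$, the vector of costs on $M$ has density proportional to $G_M$.

**Lemma 6** *For every family $\mathcal F$ and every $M\in\mathcal F$, the function $G_M$ is admissible.*

**Proof.** The cost vectors for which $M$ is optimal are defined by linear inequalities, so they form a convex set. Its indicator times $\prod_{a\in U}f(C(a))$ is log-concave. Integrating out the costs off $M$ gives $G_M$, which is therefore log-concave.

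Lowering the cost of an edge of $M$ keeps $M$ optimal, so $G_M$ is nonincreasing. A solution of cost zero is optimal, so $G_M(0)=1$. Finally, with positive probability $M$ consists of the $\ell$ cheapest edges. □

In the rest of this section, $G$ is admissible, $p=\int G$, and $X$ has density $G/p$. Put $\mu_a=\mathbf EX_a$. The next lemma combines an inequality of Fradelizi [6] with the inscribed-box argument of Bobkov and Nazarov [3].

**Lemma 7** $\quad e^{-\ell}p\le\prod_a\mu_a\le e^{\ell}p.$

**Proof.** Since $G\le1$, Jensen's inequality gives

$$\prod_a\mu_a=\int e^{-\sum x_a/\mu_a}\,dx\ \ge\ p\,\mathbf E e^{-\sum X_a/\mu_a}\ \ge\ pe^{-\ell}.$$

For $0<s<1$, log-concavity and $G(0)=1$ give $G(sx)\ge G(x)^s$. The function $G^{s-1}$ is convex on $\{G>0\}$, so

$$s^{-\ell}p=\int G(sx)\,dx\ \ge\ \int G^s=p\,\mathbf E\,G(X)^{s-1}\ \ge\ p\,G(\mathbf EX)^{s-1}.$$

Hence $G(\mathbf EX)\ge s^{\ell/(1-s)}$, and letting $s\to1$ gives $G(\mathbf EX)\ge e^{-\ell}$. By monotonicity, $G\ge e^{-\ell}$ on the whole box $\prod_a[0,\mu_a]$. Therefore $p\ge e^{-\ell}\prod_a\mu_a$. □

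The following one-dimensional facts are standard.

**Lemma 8** *Each $X_a$ has a log-concave density. Its tail $T(t)=\Pr(X_a>t)$ satisfies $T(rt)\le T(t)^r$ for $r\ge1$, and $T(rt)\ge T(t)^r$ for $0<r\le1$. Also*

$$T(t)\le e^{1-t/\mu_a},\qquad \mathbf EX_a^k\le k!\,\mu_a^k\quad(k=2,3,\dots).$$

**Proof.** The density and $T$ are log-concave by Prékopa's theorem. As $T(0)=1$, this gives the two power inequalities, and also $T(s+t)\le T(s)T(t)$. Put $R(t)=\int_t^\infty T$. Then $R\le\mu_aT=-\mu_aR'$, so $R(t)\le\mu_ae^{-t/\mu_a}$.

For $t\ge\mu_a$ we have $\mu_aT(t)\le R(t-\mu_a)$, which gives the tail bound. For smaller $t$ that bound is trivial. The moment bound follows from $\mathbf EX_a^k=k(k-1)\int_0^\infty t^{k-2}R(t)\,dt$. □

Part (a) of the next lemma is a theorem of Klartag [13]; see also [14]. Part (b) is the usual consequence of a Poincaré inequality [9, 1].

**Lemma 9** *Let $F$ be locally Lipschitz, with $F$ and its gradient of at most polynomial growth. Put $DF(x)=\sum_ax_a^2(\partial_aF(x))^2$.*

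*(a) $\operatorname{Var}F(X)\le4\,\mathbf E\,DF(X)$.*

*(b) If $F$ is bounded and $DF\le1$ almost everywhere, then $\mathbf E\,e^{\pm(F(X)-\mathbf EF(X))/2}\le2$.*

**Proof.** We recall how (a) follows from the Brascamp–Lieb inequality [4]. For a probability density proportional to $e^{-V-W}$, with $V$ convex and $\nabla^2W$ positive definite, that inequality gives

$$\operatorname{Var}g\le\mathbf E\langle(\nabla^2W)^{-1}\nabla g,\nabla g\rangle.$$

(By approximation, $V$ may be nonsmooth and may take the value $+\infty$.) The vector $(\sqrt{X_a})_a$ has such a density, with

$$V(y)=-\ln G(y_1^2,\dots,y_\ell^2),\qquad W(y)=-\sum_a\ln y_a.$$

Here $V$ is convex because $-\ln G$ is convex and nondecreasing. Since $(\nabla^2W)^{-1}=\operatorname{diag}(y_a^2)$, taking $g(y)=F(y_1^2,\dots,y_\ell^2)$ gives (a).

For (b), assume $\mathbf EF(X)=0$ and let $\Lambda(\lambda)=\mathbf Ee^{\lambda F(X)}$. Applying (a) to $e^{\lambda F/2}$ gives $\Lambda(\lambda)\le\Lambda(\lambda/2)^2/(1-\lambda^2)$ for $|\lambda|<1$. Iterate this, using $\Lambda(\lambda)=1+O(\lambda^2)$ near zero:

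$$\Lambda(\pm\tfrac12)\le\prod_{k\ge0}\big(1-4^{-k-1}\big)^{-2^k}\le e^{2/3}<2.\qquad\square$$

We will apply (b) to functions of one form. Let $\psi\ge0$ be bounded and Lipschitz, with $x|\psi'(x)|\le1$ almost everywhere, and set

$$F_\psi(x)=\Big(\sum_a\psi(x_a)^2\Big)^{1/2}.\tag{2}$$

Where $F_\psi>0$ we have $|x_a\partial_aF_\psi|\le\psi(x_a)/F_\psi$. Hence $DF_\psi\le1$ almost everywhere, and $\operatorname{Var}F_\psi(X)\le4$.

## 3 Analysis of flag-transitive problems

Let $\mathcal F$ be flag-transitive, fix $M\in\mathcal F$, and let $X$ have density proportional to $G_M$. Symmetry has three consequences:

- $\int G_M=1/N$.
- A symmetric function of the edge costs of $M^*$ has the same law as that function of $X$. In particular this applies to $Z$ and $C_{\max}$.
- All the $X_a$ have the same law. Their mean is $\mu=\mathbf EZ/\ell$, and we write $T$ for their common tail.

### 3.1 The optimal value

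**Theorem 1** (restated) *$Z$ has a log-concave density, $e^{-1}\le\mu N^{1/\ell}\le e$, and $\operatorname{Var}Z\le8\ell\mu^2$.*

**Proof.** The variable $Z$ is distributed as $\sum_aX_a$, whose density is log-concave by Prékopa's theorem. Lemma 7 reads $e^{-\ell}/N\le\mu^\ell\le e^\ell/N$. Lemmas 9(a) and 8 give $\operatorname{Var}Z\le4\sum_a\mathbf EX_a^2\le8\ell\mu^2$. □

We will also need the Laplace transform. For $\lambda\ge0$, the function $G_M(x)e^{-\lambda\sum x_a}$ is admissible and has the symmetries of $G_M$. Under the corresponding law, the coordinate sum has mean at most $\mathbf EZ$. By the last proof its variance is at most $8(\mathbf EZ)^2/\ell$. That variance is the second derivative of $\ln\mathbf Ee^{-\lambda Z}$, so

$$\ln\mathbf Ee^{-\lambda Z}\le-\lambda\,\mathbf EZ+\frac{4\lambda^2(\mathbf EZ)^2}{\ell}\qquad(\lambda\ge0).\tag{3}$$

### 3.2 The longest edge

For $\ell\ge2$, define $\tau$ by $T(\tau)=1/\ell$.

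**Theorem 2** (restated) *$\Pr(C_{\max}>\mu(\ln\ell+1+t))\le e^{-t}$, and $C_{\max}/\tau\to1$ in probability as $\ell\to\infty$.*

**Proof.** The first assertion is Lemma 8 and a union bound. In the same way, for fixed $r>1$,

$$\Pr(C_{\max}>r\tau)\le\ell\, T(\tau)^r=\ell^{1-r}\to0.$$

Now fix $r\in(1/e,1)$, and in (2) take

$$\psi(x)=\min\big\{1,\ \ln_+(x/(r^2\tau))\big\}.\tag{4}$$

Lemma 8 gives $T(r\tau)\ge\ell^{-r}$, so

$$\mathbf EF_\psi^2\ge\ell^{1-r}\ln^2(1/r).\tag{5}$$

By Cauchy–Schwarz, $(\mathbf EF_\psi)^2\le\Pr(F_\psi>0)\,\mathbf EF_\psi^2$. Hence

$$\Pr(C_{\max}\le r^2\tau)=\Pr(F_\psi=0)\le\frac{\operatorname{Var}F_\psi}{\mathbf EF_\psi^2}\le\frac{4\ell^{r-1}}{\ln^2(1/r)}\to0.\qquad\square$$

**Corollary 10** *Let $\mathcal F$ be flag-transitive and put $q=N^{-1/\ell}$.*

*(a) Retain each edge independently with probability $p\ge eq(\ln\ell+1+t)$. Then some solution survives with probability at least $1-e^{-t}$.*

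*(b) Every $S\subseteq U$ lies in at most $(e^2q)^{|S|}N$ solutions.*

**Proof.** For (a), use uniform costs, retain the edges of cost at most $p$, and apply Theorems 1 and 2.

For (b), suppose $S$ lies in some solution. Given $S\subseteq M^*$, the mean of $C(S)$ is $|S|\mu$. Since $f\le1$, Jensen's inequality gives

$$\mu^{|S|}\ge\mathbf Ee^{-C(S)/\mu}\ge e^{-|S|}\Pr(S\subseteq M^*).$$

Now use $\mu\le eq$ and the fact that $M^*$ is uniform on $\mathcal F$. □

**Remark 11** Suppose only that the symmetries are transitive on $\mathcal F$, and that each orbit on $M$ of the stabilizer of $M$ has at least $m$ edges. Then $\mu_a\le\mathbf EZ/m$ for all $a$. The proofs above show that $Z$ has a log-concave density, that $\operatorname{Var}Z\le8(\mathbf EZ)^2/m$, and that the tail bound of Theorem 2 holds with $\mathbf EZ/m$ in place of $\mu$. This covers $H$-factors for any fixed graph $H$, and fixed powers of Hamilton cycles, with $m=\Omega(n)$. Some such condition is needed: one compulsory edge added to every assignment makes $C_{\max}$ of order 1.

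### 3.3 A problem and its relaxation

Let $\mathcal F'\subseteq\mathcal F$ be flag-transitive, with $K=N/N'$, and take $M\in\mathcal F'$. If $M$ is optimal in $\mathcal F$ then it is optimal in $\mathcal F'$, so $G_M\le G'_M$. The two integrals are $1/N$ and $1/N'$. Therefore, for every function $g\ge0$,

$$\mathbf Eg(X)\le K\,\mathbf Eg(X').\tag{6}$$

**Lemma 12** *For $\psi$ as in (2),*

$$\Big|\sqrt{\mathbf EF_\psi(X)^2}-\sqrt{\mathbf EF_\psi(X')^2}\Big|\le2+2\ln(2K).$$

**Proof.** Apply (6) to $g=\exp(\pm(F_\psi-\mathbf EF_\psi(X'))/2)$. Jensen's inequality on the left and Lemma 9(b) on the right give

$$|\mathbf EF_\psi(X)-\mathbf EF_\psi(X')|\le2\ln(2K).$$

In each problem $\operatorname{Var}F_\psi\le4$, so $0\le\sqrt{\mathbf EF_\psi^2}-\mathbf EF_\psi\le2$. □

**Theorem 3** (restated) *$0\le\mathbf EZ'-\mathbf EZ\le4\sqrt{(\ln K)/\ell}\;\mathbf EZ'$. If $\ell\to\infty$ and $\ln K\le\ell^{o(1)}$, then $C'_{\max}/C_{\max}\to1$ in probability.*

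**Proof.** Clearly $Z\le Z'$, and we may assume $K>1$. By Jensen's inequality, (6) and (3),

$$-\lambda\,\mathbf EZ\le\ln\mathbf Ee^{-\lambda Z}\le\ln K-\lambda\,\mathbf EZ'+4\lambda^2(\mathbf EZ')^2/\ell.$$

Taking $\lambda=\sqrt{\ell\ln K}/(2\mathbf EZ')$ proves the first assertion.

For the second, by Theorem 2 it is enough to show $\tau'/\tau\to1$. Fix $r\in(1/e,1)$ and take $\psi$ from (4). If $\tau'\le r^2\tau$, then $\mathbf EF_\psi(X')^2\le\ell\Pr(X'_a>\tau')=1$. For large $\ell$ this contradicts (5) and Lemma 12. The same argument with the problems exchanged excludes $\tau\le r^2\tau'$. □

## 4 Analysis of the Assignment and Traveling Salesman Problems

**Theorem 4** (restated) *For both the AP and the ATSP, $\Pr(nC_{\max}\le\ln n+\ln\ln n+x)\to\exp(-e^{-x})$.*

The proof has four steps. We find the tail of one edge of the optimal assignment, carry it to the optimal tour by Lemma 12, obtain the limit law from the row minima, and pass from exponential to uniform costs.

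Until Section 4.4 the costs are exponential and are multiplied by $n$, so that they have mean $n$. In either problem, let $X_i$ be the cost of the optimal edge in row $i$.

### 4.1 One edge of the optimal assignment

Let $h_n$ be the density of $X_1$ in the AP. Aldous [2, Theorem 2] proved that $X_1$ converges in distribution to the law with density $e^{-t}u(t)$ on $(0,\infty)$, where

$$u(t)=\frac{t-1+e^{-t}}{(1-e^{-t})^2}=t-1+\sum_{k\ge1}\big((k+1)t-1\big)e^{-kt}.\tag{7}$$

This concerns fixed $t$, whereas we need $t$ near $\ln n$. Log-concavity supplies the uniformity.

**Lemma 13** *As $n$ and $t$ tend to infinity in any manner, $h_n(t)\sim te^{-t}$.*

**Proof.** Let $\theta$ be the least cost of an assignment avoiding $(1,1)$, minus the optimal cost for the matrix with row 1 and column 1 deleted. Then $\theta$ is independent of $C(1,1)$, and almost surely $(1,1)\in M^*$ exactly when $C(1,1)<\theta$. Summing over the $n$ cells of row 1,

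$$h_n(t)=e^{-t/n}\Pr(\theta>t).$$

In particular $h_n$ is nonincreasing. So Aldous's theorem implies that $u_n(t):=e^th_n(t)$ tends to $u(t)$ for each $t>0$.

Let $\alpha=\min_{j\ge2}C(1,j)$ and $\beta=\min_{i\ge2}C(i,1)$. These are independent exponentials of rate $\rho=1-1/n$. An assignment avoiding $(1,1)$ uses exactly one cell from each of these two sets. By the memoryless property, $\theta=\alpha+\beta+\theta_0$, where $\theta_0$ is independent of $(\alpha,\beta)$. Moreover, $\theta_0$ is distributed as $\theta$ is for a matrix with $C(1,2)=C(2,1)=0$ and all other entries as before.

Writing $q_n(y)=\Pr(\theta_0>y)$, we obtain

$$u_n(t)=\rho^2\int_{-\infty}^t(t-y)\,e^{\rho y}q_n(y)\,dy.\tag{8}$$

Thus $u_n$ is convex and differentiable, and so $u_n'(t)\to u'(t)$ for each $t>0$.

We claim that, for $n\ge3$, $q_n$ is log-concave on $(0,\infty)$. For $y>0$, $q_n(y)$ is the probability that the optimum uses $(1,1)$ when $C(1,1)=y$ and $C(1,2)=C(2,1)=0$. Ties still have probability zero, since two assignments differ in at least four cells. An optimum using $(1,1)$ cannot use $(2,2)$, because $(1,2),(2,1)$ would be cheaper.

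The assignments using $(1,1)$ but not $(2,2)$ form a single orbit under permutations of rows $3,\dots,n$ and of columns $3,\dots,n$. Hence $q_n(y)$ is a constant times the probability that one fixed assignment is optimal. That event is convex jointly in $y$ and the random entries, so Prékopa's theorem proves the claim.

By (8) and Prékopa's theorem again,

$$\delta_n(k):=u_n'(k+1)-u_n'(k)=\rho^2\int_k^{k+1}e^{\rho y}q_n(y)\,dy$$

is log-concave in $k>0$. It tends to $\delta(k)=u'(k+1)-u'(k)$. From (7), $u'(t)\to1$ and $u''(t)\sim2te^{-t}$ as $t\to\infty$. Given $\varepsilon>0$, we can therefore fix $k$ such that

$$|u'(k)-1|<\varepsilon,\qquad0<\delta(k)<\varepsilon,\qquad\delta(k+1)<\delta(k)/2.$$

For large $n$ the same inequalities hold for $u_n$ and $\delta_n$. Log-concavity then gives $\delta_n(k+j)\le2^{-j}\varepsilon$ for all integers $j\ge0$. Hence $1-\varepsilon\le u_n'(t)\le1+3\varepsilon$ for *all* $t\ge k$. Since $u_n(k)$ is bounded, the lemma follows. □

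### 4.2 From assignments to tours

In either problem, put

$$Q(t)=\tfrac12\mathbf E(X_1-t)_+^2,\qquad t_0=\ln n-4\ln\ln n,\qquad L=30\ln n.$$

Theorem 1 gives $\mathbf EX_1\le e^2+o(1)<7.5$ in both problems. So by Lemma 8, for large $n$,

$$\Pr(X_1>t)\le e^{1-t/7.5},\qquad\text{and in particular}\qquad\Pr(X_1>L)\le en^{-4}.\tag{9}$$

**Lemma 14** *In both problems, $\ \dfrac{1}{2\ln^5n}\sum_i(X_i-t_0)_+^2\to1$ in $L^1$.*

**Proof.** Let $F=\big(\sum_i(\min\{X_i,L\}-t_0)_+^2\big)^{1/2}$. By (9), $F^2$ differs from $\sum_i(X_i-t_0)_+^2$ by $o(1)$ in $L^1$. For the AP, Lemma 13 gives $Q(t_0)\sim t_0e^{-t_0}$, and so $\mathbf EF^2\sim2\ln^5n$.

The function $F/L$ has the form (2). By Lemma 12 with $K=n$, the values of $\sqrt{\mathbf EF^2}$ for the AP and the ATSP differ by $O(\ln^2n)$. This is $o(\ln^{5/2}n)$, so $\mathbf EF^2\sim2\ln^5n$ for the ATSP too.

Finally, $\operatorname{Var}F\le4L^2=o(\ln^5n)$ in both problems. Thus $F/\sqrt{2\ln^5n}\to1$ in $L^2$, and its square tends to 1 in $L^1$. □

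### 4.3 The Gumbel law

This step is the same for both problems. Let $\xi_i$ be the minimum of all $n$ entries of row $i$, and write $X_i=\xi_i+Y_i$, so that $Y_i\ge0$. Subtracting the row minima does not change the optimal solution. By the memoryless property, the $\xi_i$ are therefore independent exponentials of mean 1, independent of $Y=(Y_1,\dots,Y_n)$.

Let $t_1=\ln n+2\ln\ln n$. By Prékopa's theorem $e^tQ(t)$ is log-concave, and $Q(0)\ge\frac12\mathbf E\xi_1^2=1$. Lemma 14 gives $e^{t_0}Q(t_0)\sim\ln n$. So, uniformly for $t_0\le t\le t_1$,

$$e^tQ(t)\le\big(e^{t_0}Q(t_0)\big)^{t/t_0}=(1+o(1))\ln n.\tag{10}$$

In particular,

$$\Pr(\max_iY_i>t_1)\le n\Pr(X_1>t_1)\le2nQ(t_1-1)=O(1/\ln n).\tag{11}$$

Define

$$W(t)=\frac{e^t}{n\ln n}\,\mathbf E\Big[\tfrac12\sum_i(X_i-t)_+^2\ \Big|\ Y\Big]=\frac1{n\ln n}\sum_ie^{Y_i}\chi(Y_i-t),$$

where $\chi(z)=1$ for $z\le0$ and $\chi(z)=e^{-z}(1+z+z^2/2)$ for $z>0$. The function $\chi$ is strictly decreasing on $[0,\infty)$, so every term of $W(t)$ is nondecreasing in $t$.

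By Lemma 14, $W(t_0)\to1$ in $L^1$. By (10), $\mathbf EW(t_1)\le1+o(1)$. Hence $W(t_1)-W(t_0)\to0$ and $W(t_1)\to1$ in $L^1$.

By (11), whp $\chi(Y_i-t_1)=1$ for all $i$. In that case $W(t_1)=\sum_ie^{Y_i}/(n\ln n)$, and each $i$ with $Y_i\ge t_0+1$ contributes at least $(1-\chi(1))e^{Y_i}/(n\ln n)$ to $W(t_1)-W(t_0)$. Every other $i$ has $e^{Y_i}\le en/\ln^4n$. Thus, in probability,

$$\sum_i\frac{e^{Y_i}}{n\ln n}\to1,\qquad\max_i\frac{e^{Y_i}}{n\ln n}\to0.$$

It follows that

$$\Pr\big(\max_iX_i\le\ln n+\ln\ln n+x\ \big|\ Y\big)=\prod_i\Big(1-e^{-x}\frac{e^{Y_i}}{n\ln n}\Big)_+\to\exp(-e^{-x})$$

in probability. Taking expectations proves Theorem 4 for exponential costs.

### 4.4 Uniform costs

Return to unscaled costs, put $w=L/n$, and replace every entry exceeding $w$ by $\infty$. The bound (9) holds for either cost distribution. So in either model, whp this replacement leaves the optimal solution and its edge costs unchanged.

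The squared Hellinger distance between a modified uniform entry and a modified exponential entry is

$$\int_0^w(1-e^{-x/2})^2dx+\big(\sqrt{1-w}-e^{-w/2}\big)^2=O(w^3).$$

This quantity is subadditive over independent coordinates, and $n^2w^3\to0$. The two modified matrices are therefore at total variation distance $o(1)$, and Theorem 4 holds for uniform costs as well. □

## 5 Longest edge and second best assignment in higher dimensions

Fix $d\ge3$ and put $\nu=n^{1-d}$.

**Theorem 5** (restated) *For some $c_d>e^{d-3}$, whp $c_d\nu\ln n\le C_{\max}\le(e^d+o(1))\nu\ln n$. For fixed $s>0$, $\Pr(\Delta_2\ge s\nu)$ lies between $e^{-s/c_d}-o(1)$ and $\exp(1-se^{-d})+o(1)$.*

**Proof.** Here $\ell=n$ and $N=(n!)^{d-1}$, so Theorem 1 gives $\mu\le e^d\nu$. Theorem 2 now gives the upper bound on $C_{\max}$. For the other three bounds, fix a solution $M$ and write $\Pr_M$ for probability conditional on $M^*=M$. This conditioning does not change the law of $C_{\max}$ or $\Delta_2$.

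*Raising one edge.* Let $\sigma\le1/2$ and $a\in M$. If $M^*=M$, $\Delta_2\ge\sigma$ and $C(a)\le1/2$, then adding $\sigma$ to $C(a)$ keeps $M$ optimal. It multiplies the density of the cost vector by at least $e^{-\sigma}$. Therefore

$$\Pr(\Delta_2\ge\sigma)\le e^\sigma T(\sigma)+T(1/2).$$

With $\sigma=s\nu$ and Lemma 8, this is the upper bound for $\Delta_2$.

*All exchanges are expensive.* We use a first-moment calculation; the absence of small exchanges is also known for planted hypergraph matchings [22]. Set

$$\gamma=(4e^d)^{-2},\qquad b=e^{d-3+\gamma/4},\qquad c_d=e^{d-3+\gamma/8}.$$

Let $w_k=2e^d\nu\sqrt{kn}$ for $1\le k<\gamma n$, and $w_k=b\nu n$ for $\gamma n\le k\le n$. Let $\mathcal A$ be the event that every solution $M'\ne M$ satisfies $C(M'\setminus M)\ge w_k$, where $k=|M'\setminus M|$.

There are at most $\binom nk(k!)^{d-1}$ solutions with a given $k$. A sum of $k$ costs is at most $w$ with probability at most $w^k/k!$. Hence

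$$\Pr(\neg\mathcal A)\le\sum_{k=1}^n\frac{n(n-1)\cdots(n-k+1)}{n^k}\Big(\frac{k!}{n^k}\Big)^{d-3}\Big(\frac{w_k}{\nu n}\Big)^k.$$

For $k<\gamma n$, the $k$th term is at most $(2e^d\sqrt{k/n})^k\le2^{-k}$. These terms sum to $o(1)$ by dominated convergence. For $k\ge\gamma n$, the first factor is at most $e^{-k(k-1)/(2n)}$, and $(k!)^{1/k}\le(n!)^{1/n}\sim n/e$. So the $k$th term is at most $e^{-(\gamma/4-o(1))k}$. Thus $\Pr(\mathcal A)\to1$.

The event $\mathcal A$ depends only on the costs off $M$ and is increasing in them. Given the costs on $M$, the optimality of $M$ is also increasing in them. Increasing events in a product space are positively correlated [10], so $\Pr_M(\mathcal A)\to1$.

Let $\mathcal B$ be the event $\sum_{a\in M}C(a)^2\le3n(e^d\nu)^2$. By Lemmas 8 and 9(a), under $\Pr_M$ this sum has mean at most $2n\mu^2$ and variance at most $384n\mu^4$. So $\Pr_M(\mathcal B)\to1$. Put $\mathcal G=\{M^*=M\}\cap\mathcal A\cap\mathcal B$.

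*Opening a gap.* Let $0<\sigma\le b\nu\ln n$ and $\eta=\sigma/(b\nu n)$. Let $\Phi$ be the map that multiplies every cost on $M$ by $1-\eta$. We claim that for large $n$ and $C\in\mathcal G$, the solution $M$ is optimal for $\Phi(C)$ with $\Delta_2\ge\sigma$.

Consider $M'$ with $|M'\setminus M|=k$. If $k\ge\gamma n$, the optimality of $M$ for $C$ gives

$$C(M'\setminus M)-(1-\eta)C(M\setminus M')\ge\eta\,C(M'\setminus M)\ge\sigma.$$

If $1\le k<\gamma n$, Cauchy–Schwarz gives $C(M\setminus M')\le e^d\nu\sqrt{3kn}$. The same difference is then at least $(2-\sqrt3)e^d\nu\sqrt n\ge\sigma$. This proves the claim.

The map $\Phi$ does not decrease the density, and its Jacobian is $(1-\eta)^n\sim e^{-\sigma/(b\nu)}$. So for every event $\mathcal H\subseteq\mathcal G$,

$$\Pr_M(\Phi(\mathcal H))\ge(1-o(1))\,e^{-\sigma/(b\nu)}\Pr_M(\mathcal H).\tag{12}$$

Taking $\mathcal H=\mathcal G$ and $\sigma=s\nu$ proves the lower bound for $\Delta_2$, since $b>c_d$.

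*Turning the gap into a long edge.* Finally take $\sigma=c_d\nu\ln n$ and $\mathcal H=\mathcal G\cap\{C_{\max}<\sigma\}$. For each $a\in M$, translate $\Phi(\mathcal H)$ by adding $\sigma$ to $C(a)$. The solution $M$ is optimal on each translate. The $n$ translates are disjoint, because $a$ is the only edge of $M$ with cost at least $\sigma$. Hence

$$ne^{-\sigma}\Pr_M(\Phi(\mathcal H))\le1.$$

By (12), $\Pr_M(\mathcal H)\le(1+o(1))\,n^{c_d/b-1}\to0$. Since $\Pr_M(\mathcal G)\to1$, whp $C_{\max}\ge c_d\nu\ln n$. □
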